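\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Step-size limits for saddle avoidance in a preconditioned second-order convex splitting algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preconditioned second-order convex splitting algorithm of Shen and Sun converges to a critical point. We ask when the limit is not a strict saddle, for almost every initial point. Suppose that the convex part is quadratic, the other part is $C^2$ with $L$-Lipschitz gradient, and the extrapolation weights $\beta$ (iterates) and $\omega$ (gradients) are constant. A step size $\delta t$ that avoids strict saddles for all such problems and all preconditioners exists if and only if $\omega>1$ and $\beta\le\omega/(\omega+2)$. For $\beta=1/3$ and $1<\omega\le3$, the exact condition is $\delta tL\le(\omega-1)/(\omega(\omega+1))$. The largest such value of $\delta tL$ over all constant weights is $3-2\sqrt2$. The Adams--Bashforth weight $\omega=1$ fails at every step size. With this weight and $\beta=1/3$, the threshold in dimension $N$ is asymptotic to $\ln2/(2NL)$. The counterexamples are smooth and coercive, and an open set of initial points converges to a nondegenerate saddle. If the convex part need not be quadratic, every choice of constant parameters fails in dimension one.
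\end{abstract}

\paragraph{MSCodes.} 65K10, 65L06, 65F08, 90C26.

\section{Introduction}\label{sec:intro}

We study the limit points of a splitting method for the nonconvex problem
\begin{equation}\label{eq:problem}
\min_{u\in\R^N}E(u)=H(u)+F(u),
\end{equation}
where $H$ is convex and $f=\nabla F$ is Lipschitz continuous with constant $L$. An important case is a quadratic $H$, for example a graph Dirichlet energy plus a fidelity term. An implicit step in $H$ is then a linear system, to which classical preconditioners apply.

The second-order implicit-explicit method of \cite{ARW} combines the backward differentiation formula BDF2 with Adams--Bashforth extrapolation. Shen and Sun \cite{SS} add a positive semidefinite preconditioning matrix $M$ and two extrapolation weights. For differentiable $H$ and constant weights, their unified algorithm \textbf{pUBC$_e$} is
\begin{equation}\label{eq:scheme}
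\frac{3u^{n+1}-4u^n+u^{n-1}}{2\delta t}+M(u^{n+1}-y^n)+\nabla H(u^{n+1})+(1+\omega)f(u^n)-\omega f(u^{n-1})=0,
\end{equation}
with
\begin{equation}\label{eq:start}
y^n=u^n+\beta(u^n-u^{n-1}),\qquad u^{-1}=u^0.
\end{equation}
Their main algorithm \textbf{BapDCA$_e$} is the case $\omega=1$, and the constant that they suggest for $\beta$ is $1/3$. For $\delta tL<1/2$ and $\omega\delta tL<3/4$, they prove convergence to a critical point under level-boundedness and a Kurdyka--\L ojasiewicz (KL) assumption.

For one-step methods such a theorem usually has a stronger form. Gradient descent and the proximal point method avoid strict saddles from almost every initial point \cite{LSJR,LPP}; see \cite{MB} for recent work on varying step sizes. O'Neill and Wright \cite{OW} prove avoidance for the heavy-ball method, for almost every \emph{pair} of initial points. Arguments of this kind say nothing about \eqref{eq:start}, because the pairs with $u^{-1}=u^0$ form a null set. A strongly stable multistep method can be reduced to a one-step method if the step is small relative to the whole vector field \cite{Kir}, but the purpose of \eqref{eq:scheme} is to choose $\delta t$ independently of $H$. Energy dissipation results for implicit-explicit methods, such as \cite{QWWX}, do not distinguish saddles from minimizers. A saddle with an open basin is constructed in \cite{Sparse} for a different algorithm, in a nonsmooth problem without strict complementarity. We know of no earlier result on saddle avoidance for \eqref{eq:scheme}--\eqref{eq:start}.

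Our contributions are the following. Let $H$ be quadratic, $F\in C^2$, and let $\omega>0$ and $\beta\in[0,1]$ be constant. Call a value of $\sigma=\delta tL$ \emph{safe} if strict saddles are avoided from almost every $u^0$, for all such problems and all $M$. Put
\begin{equation}\label{eq:bar}
\bar\sigma(\omega)=\frac{\omega-1}{\omega(\omega+1)}.
\end{equation}
If $\omega\le1$ or $\beta>\omega/(\omega+2)$, no positive value is safe. Thus the convergence theorem for \textbf{BapDCA$_e$} cannot be strengthened to exclude strict saddles by reducing its step-size constant. For all other weights, $\bar\sigma(\omega)/3$ is safe and no value above $\bar\sigma(\omega)$ is. For $\beta=1/3$ and $1<\omega\le3$, the threshold is exactly $\bar\sigma(\omega)$. This range contains the maximum $\bar\sigma(1+\sqrt2)=3-2\sqrt2$. For $\omega=1$ and $\beta=1/3$, the threshold in dimension $N$ is $(\frac12\ln2+o(1))/N$ as $N\to\infty$. Finally, a one-dimensional example shows that nothing is safe if $H$ may be an arbitrary smooth convex function.

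The proofs use the adjoint of the linearized iteration and three classical ideas. The first is the invariant cone argument of stable manifold theory \cite{Shub}. The second is the G-stability identity for BDF2 \cite{Dahl}, which we apply to an indefinite form. The third comes from inertial manifolds: a spectral gap gives an invariant cone \cite{Mik}, and without a gap a small perturbation can pass a solution from one mode to the next \cite{EZK}. What is particular to \eqref{eq:scheme} is the zero $\omega/(1+\omega)$ of the extrapolation polynomial $(1+\omega)z-\omega$. For $\omega>1$ it can block this passage even when there is no gap.

Section~\ref{sec:prelim} fixes notation and derives the adjoint equation. Section~\ref{sec:avoid} proves the avoidance results. Section~\ref{sec:examples} constructs the counterexamples and obtains the thresholds. Section~\ref{sec:conclusion} concludes.

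\section{Preliminary}\label{sec:prelim}

We use the Euclidean norm and its operator norm. For a symmetric matrix $Q$ we write $\|x\|_Q^2=\langle Qx,x\rangle$, also when $Q$ is indefinite. A scalar added to a matrix stands for a multiple of $I$. A \emph{strict saddle} is a critical point of $E$ at which $\nabla^2E$ has a negative eigenvalue.

\medskip
\noindent\textbf{Assumption 1}: $H(u)=\frac12\langle Au,u\rangle-\langle b_0,u\rangle$, the matrices $A$ and $M$ are symmetric positive semidefinite, and $F\in C^2(\R^N)$ satisfies $\|\nabla^2F\|\le L$. The weights $\omega>0$ and $\beta\in[0,1]$ are constant.

\begin{definition}
Fix $(\omega,\beta)$. A number $\sigma>0$ is \emph{safe in dimension $N$} if, for all data on $\R^N$ satisfying Assumption 1 and $\delta tL\le\sigma$, the set of $u^0$ for which \eqref{eq:scheme}--\eqref{eq:start} converges to a strict saddle has Lebesgue measure zero. It is \emph{safe} if it is safe in every dimension.
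\end{definition}

After multiplying $H$, $F$ and $M$ by $\delta t$, we assume from now on that $\delta t=1$ and $\|\nabla^2F\|\le\sigma$. Set
\[
A_2=\tfrac32+M+A,\qquad A_1=2+(1+\beta)M,\qquad A_0=\tfrac12+\beta M,
\]
so that $A_2-A_1+A_0=A$. The iteration becomes
\begin{equation}\label{eq:iter}
A_2u^{n+1}=A_1u^n-A_0u^{n-1}-(1+\omega)f(u^n)+\omega f(u^{n-1})+b_0.
\end{equation}
The state $U^n=(u^n,A_0u^{n-1}-\omega f(u^{n-1}))$ satisfies $U^{n+1}=\mathcal G(U^n)$ for the $C^1$ map
\[
\mathcal G(u,v)=\big(A_2^{-1}(A_1u-(1+\omega)f(u)-v+b_0),\ A_0u-\omega f(u)\big).
\]

\begin{remark}\label{rem:third}
If $\beta=1/3$ and $Q=I+\frac23M$, then $A_2=\frac32Q+A$, $A_1=2Q$ and $A_0=\frac12Q$. The change of variables $u\mapsto Q^{1/2}u$ turns \eqref{eq:iter} into the iteration with $M=0$. It preserves strict saddles and null sets. It also preserves the bound on $\nabla^2F$, since $Q\succeq I$. Hence, for $\beta=1/3$, it suffices to prove avoidance for $M=0$.
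\end{remark}

Every linear functional on the state space has a unique representation
\[
\Lambda_{\psi,\psi'}(u,v)=\langle A_2\psi,u\rangle-\langle\psi',v\rangle.
\]
Given symmetric matrices $F_n$, we consider the adjoint equation
\begin{equation}\label{eq:adj}
A_2\psi_{n-1}-A_1\psi_n+A_0\psi_{n+1}+F_n\big((1+\omega)\psi_n-\omega\psi_{n+1}\big)=0
\end{equation}
and the boundary condition
\begin{equation}\label{eq:bc}
(A_1-A_0)\psi_0-A_0\psi_1=F_0(\psi_0-\omega\psi_1).
\end{equation}

\begin{lemma}\label{lem:pair}
Along a run of the algorithm, let $F_k=\nabla^2F(u^k)$ and $D_n=\partial U^{n+1}/\partial u^0$. Suppose that $\psi_0,\dots,\psi_{n+1}$ satisfy \eqref{eq:adj} at the indices $1,\dots,n$. Then $\Lambda_{\psi_n,\psi_{n+1}}D_n=0$ if and only if \eqref{eq:bc} holds.
\end{lemma}
\begin{proof}
Let $\xi_k=(\partial u^k/\partial u^0)\xi$. Differentiating \eqref{eq:iter} gives $A_2\xi_1=(A_1-A_0-F_0)\xi$ and
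\[
A_2\xi_{k+1}=(A_1-(1+\omega)F_k)\xi_k-(A_0-\omega F_{k-1})\xi_{k-1},\qquad k\ge1.
\]
Put
\[
W_k=\Lambda_{\psi_k,\psi_{k+1}}D_k\xi=\langle\psi_k,A_2\xi_{k+1}\rangle-\langle\psi_{k+1},(A_0-\omega F_k)\xi_k\rangle.
\]
Substituting the recurrence and using \eqref{eq:adj}, we get $W_k=W_{k-1}$. Finally,
$W_0=\langle(A_1-A_0-F_0)\psi_0-(A_0-\omega F_0)\psi_1,\xi\rangle$, which vanishes for all $\xi$ exactly under \eqref{eq:bc}.
\end{proof}

\begin{lemma}\label{lem:unstable}
Let $u^*$ be a strict saddle, $U^*$ the corresponding fixed point of $\mathcal G$, and $F_*=\nabla^2F(u^*)$. There are $z>1$ and $\phi\ne0$ such that $\psi_n=z^{-n}\phi$ solves \eqref{eq:adj} with $F_n=F_*$. For any such $z$ and $\phi$, the functional $\Lambda=\Lambda_{\phi,\phi/z}$ satisfies $\Lambda\,\mathcal G'(U^*)=z\Lambda$.
\end{lemma}
\begin{proof}
The symmetric matrix $z^2A_2-zA_1+A_0+((1+\omega)z-\omega)F_*$ equals $\nabla^2E(u^*)$ at $z=1$ and is positive definite for large $z$. It therefore has a null vector $\phi$ for some $z>1$. This is the first assertion. For the second,
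\[
\Lambda\,\mathcal G'(U^*)(\xi,\eta)=\langle\phi,(A_1-(1+\omega)F_*)\xi-\eta\rangle-z^{-1}\langle\phi,(A_0-\omega F_*)\xi\rangle=z\langle A_2\phi,\xi\rangle-\langle\phi,\eta\rangle.\qedhere
\]
\end{proof}

\section{Saddle avoidance analysis}\label{sec:avoid}

We first reduce avoidance to the existence of an invariant set for the adjoint equation. We then construct such a set for $\omega>1$ in all dimensions, and for $\omega=1$ in a fixed dimension.

\subsection{An avoidance criterion}

\begin{proposition}\label{prop:criterion}
Let Assumption 1 hold. Suppose that an open set $\K\subset\R^N\times\R^N$ has the following properties, whenever the matrices $F_n$ are symmetric with norm at most $\sigma$.
\begin{itemize}
\item[\rm(a)] If $(\psi_n,\psi_{n+1})\in\K$ and \eqref{eq:adj} holds, then $(\psi_{n-1},\psi_n)\in\K$.
\item[\rm(b)] If $\psi_n=z^{-n}\phi$, with $z>1$ and $\phi\ne0$, solves \eqref{eq:adj} with constant $F_n$, then $(\psi_0,\psi_1)\in\K$.
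\item[\rm(c)] No pair $(\psi_0,\psi_1)\in\K$ satisfies \eqref{eq:bc}.
\end{itemize}
Then the set of $u^0$ for which the algorithm converges to a strict saddle is null.
\end{proposition}
\begin{proof}
Fix a strict saddle and take $U^*$ and $\Lambda$ from Lemma~\ref{lem:unstable}. By (b), there is $\varepsilon>0$ such that every functional at distance at most $\varepsilon$ from $\Lambda$ is represented by a pair in $\K$. We claim that there is an open ball $\mathcal O$ around $U^*$ such that
\begin{equation}\label{eq:flat}
|\Lambda(U-\widetilde U)|\le\varepsilon\|U-\widetilde U\|
\end{equation}
whenever the forward orbits of $U$ and $\widetilde U$ stay in $\mathcal O$.

Split the state space into the spectral subspaces of $\mathcal G'(U^*)$ for the eigenvalues of modulus $>1$ and $\le1$. In suitable norms, $\mathcal G'(U^*)$ expands the first by at least $\rho_1$ and the second by at most $\rho_2$, where $1<\rho_2<\rho_1$. Fix $\kappa>0$. Suppose that the components of the difference of two points of $\mathcal O$ satisfy $\|\Delta_1\|>\kappa\|\Delta_2\|$. After one step,
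\[
\|\Delta_1'\|\ge(\rho_1-\eta)\|\Delta_1\|,\qquad \kappa\|\Delta_2'\|\le(\rho_2+\eta)\|\Delta_1\|,
\]
where $\eta\to0$ with the radius of $\mathcal O$. For a small ball, the inequality $\|\Delta_1\|>\kappa\|\Delta_2\|$ therefore persists and $\|\Delta_1\|$ grows geometrically. So two orbits that stay in $\mathcal O$ satisfy $\|\Delta_1\|\le\kappa\|\Delta_2\|$. Since $\Lambda$ vanishes on the second subspace, a small $\kappa$ gives \eqref{eq:flat}.

Let $\Sigma_n$ be the Borel set of $u^0$ for which $U^k\in\mathcal O$ for all $k\ge n+1$. Suppose that it has positive measure, and let $u^0\in\Sigma_n$ be a density point. For each $\xi$, the set $\Sigma_n$ contains points $u^0+t_i\xi+o(t_i)$ with $t_i\downarrow0$. Hence \eqref{eq:flat} gives $|\Lambda D_n\xi|\le\varepsilon\|D_n\xi\|$. Let $\Pi$ be the orthogonal projection onto the range of $D_n$. Then $\|\Lambda\Pi\|\le\varepsilon$, so $\Lambda(I-\Pi)=\Lambda_{\psi_n,\psi_{n+1}}$ for a pair in $\K$. This functional annihilates $D_n$. Solve \eqref{eq:adj} backwards along the run. By (a) and Lemma~\ref{lem:pair}, we reach a pair in $\K$ that satisfies \eqref{eq:bc}, contrary to (c). Thus every $\Sigma_n$ is null.

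Countably many of the balls $\mathcal O$ cover the fixed points of all strict saddles. An orbit converging to one of these points eventually stays in one of the balls. This proves the proposition.
\end{proof}

\subsection{The unified algorithm with \texorpdfstring{$\omega>1$}{omega>1}}

Set
\[
r=\frac{\omega}{1+\omega},\qquad q=1-r,\qquad \gamma=2r-1=\omega\bar\sigma(\omega),
\]
and
\begin{equation}\label{eq:GP}
\begin{aligned}
G&=rA_1-2A_0=\gamma+\frac{\omega-\beta(\omega+2)}{1+\omega}\,M,\\
P&=r^2A_2-rA_1+A_0=r^2A-q(G+qA_0).
\end{aligned}
\end{equation}
We describe a pair $(\psi_n,\psi_{n+1})$ by the coordinates $x=\psi_n$ and $e=\psi_n-r\psi_{n+1}$. We write the coordinates of $(\psi_{n-1},\psi_n)$ as $r(x',e')$. With $d=e'-e$ and $g=\omega F_ne$, equation \eqref{eq:adj}, multiplied by $r$, becomes
\begin{equation}\label{eq:scaled}
x'=x+e',\qquad Px'+Ge'+A_0d+g=0.
\end{equation}
The reason for scaling by $r$ is that $F_n$ now acts only on the increment $e$. With $v=e+qx$, condition \eqref{eq:bc}, multiplied by $r$, becomes
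\begin{equation}\label{eq:bc2}
Gx+A_0v=\omega F_0(v-x).
\end{equation}

\begin{lemma}\label{lem:mult}
For $\ell>0$ and $k\in\R$, let
\[
V_k(x,e)=\|x\|_P^2+k\langle Px,e\rangle+\tfrac k2\|e\|_P^2+\|e\|^2_{A_0+\ell+k(G-\ell)/2}.
\]
Any vectors that satisfy \eqref{eq:scaled}, with arbitrary $g$, obey
\begin{equation}\label{eq:diss}
V_k(x',e')-V_k(x,e)+\|e'\|_{B_k}^2+\|d\|_{C_k}^2\le\ell^{-1}\|g\|^2-\ell\|e\|^2,
\end{equation}
where
\[
B_k=2(G-\ell)-(k-1)P,\qquad C_k=\tfrac k2(P+G-\ell)+(1+k)A_0-\tfrac14\ell k^2.
\]
\end{lemma}
\begin{proof}
Let $w=2e'+kd$, and let $\Delta$ denote the value at $(x',e')$ minus the value at $(x,e)$. The following identities hold for every symmetric bilinear form:
\begin{align*}
\langle x',w\rangle&=\Delta\big[\|x\|^2+k\langle x,e\rangle+\tfrac k2\|e\|^2\big]-(k-1)\|e'\|^2+\tfrac k2\|d\|^2,\\
\langle e',w\rangle&=\tfrac k2\Delta\|e\|^2+2\|e'\|^2+\tfrac k2\|d\|^2,\\
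\langle d,w\rangle&=\Delta\|e\|^2+(1+k)\|d\|^2,\\
\tfrac14\|w\|^2+\|e\|^2&=(\tfrac k2-1)\Delta\|e\|^2+2\|e'\|^2+(\tfrac k2+\tfrac{k^2}4)\|d\|^2.
\end{align*}
Apply them to the forms of $P$, $G$, $A_0$ and $-\ell I$, respectively, and add. By \eqref{eq:scaled}, the left side of \eqref{eq:diss} equals $-\langle g,w\rangle-\frac\ell4\|w\|^2-\ell\|e\|^2$. Young's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
If $\omega>1$ and $0\le\beta\le\omega/(\omega+2)$, then $\bar\sigma(\omega)/3$ is safe.
\end{theorem}
\begin{proof}
Take $\ell=\omega\sigma=\gamma/3$ and $\K=\{V_1<0\}$. By \eqref{eq:GP}, $G\succeq\gamma$, so $B_1\succeq0$. Since $P+G=r^2A_2-A_0$, we also have
$C_1=\frac12r^2A_2+\frac32A_0-\frac34\ell\succ0$.
The right side of \eqref{eq:diss} is nonpositive, because $\|g\|\le\ell\|e\|$. This gives (a).

In (b), $(x',e')=(z/r)(x,e)$ and $d=(z/r-1)(1-r/z)\phi\ne0$. Thus \eqref{eq:diss} gives $((z/r)^2-1)V_1(x,e)<0$, as required.

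For (c), the terms of $V_1$ that contain $P$ equal $\frac12\|x\|_P^2+\frac12\|x+e\|_P^2$. Since $A\succeq0$,
\[
V_1\ge-\tfrac q2\|x\|_{G+qA_0}^2-\tfrac q2\|v+rx\|_{G+qA_0}^2+\|v-qx\|_{A_0+G/2}^2.
\]
Let $h=q(2+qr)x+q(1+r)v$. Adding $\langle Gx+A_0v,h\rangle$ cancels the cross terms:
\begin{align*}
V_1+\langle Gx+A_0v,h\rangle
&\ge q\Big(2+qr+\frac{q-1-r^2}2\Big)\|x\|_G^2+\frac r2\|v\|_G^2\\
&\quad+\frac{q^2(1-r^2)}2\|x\|_{A_0}^2+\Big(1-\frac{q^2}2+q(1+r)\Big)\|v\|_{A_0}^2\\
&\ge\gamma q\|x\|^2+\tfrac12\|v\|^2=:\Theta.
\end{align*}
Now assume \eqref{eq:bc2}. Using $qr\le1/4$, the Cauchy--Schwarz inequality and $\gamma q\le1/8$, we get
\[
\langle Gx+A_0v,h\rangle\le\tfrac94q\ell(\|x\|+\|v\|)^2\le\tfrac94q\ell\Big(\frac1{\gamma q}+2\Big)\Theta\le\tfrac{15}{16}\Theta.
\]
Hence $V_1\ge0$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

To remove the factor $3$, we use different multipliers on the positive and negative eigenspaces of $P$.

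\begin{theorem}\label{thm:exact}
If $\beta=1/3$ and $1<\omega\le3$, then $\bar\sigma(\omega)$ is safe.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:third}, let $M=0$. Then $r\in(\frac12,\frac34]$, $A_0=\frac12$ and $G=\gamma\le\frac12$. Take $\ell=\omega\sigma=\gamma$ and work in an orthonormal eigenbasis of $A$. Each eigenvalue $p$ of $P$ satisfies
\[
p\ge p_{\min}:=-\tfrac12(1-r)(3r-1)\ge-\tfrac16.
\]
Apply Lemma~\ref{lem:mult} to each coordinate, with $k=1$ if $p\ge0$ and $k=4$ if $p<0$. In the first case, $B_1=0$ and $C_1>0$. In the second case, $B_4=-3p>0$ and $C_4=2p+\frac52-4\gamma\ge\frac16$. Let $V$ be the sum over the coordinates of the forms
\[
p\big(x^2+kxe+\tfrac k2e^2\big)+\nu e^2,\qquad \nu=2r-\tfrac12.
\]
The right sides of \eqref{eq:diss} have a nonpositive sum. Thus $\K=\{V<0\}$ satisfies (a) and (b), as in Theorem~\ref{thm:general}.

Condition \eqref{eq:bc2} gives $\|\gamma x+\frac12v\|\le\gamma\|v-x\|$. Squaring, we find
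\[
(\gamma+2\gamma^2)\langle x,v\rangle\le(\gamma^2-\tfrac14)\|v\|^2\le0.
\]
For (c) it is therefore enough to show that, in each coordinate,
\[
Q_p:=p\big(x^2+kxe+\tfrac k2e^2\big)+\nu e^2+4q\nu\,x(e+qx)\ge0.
\]
We have $Q_0=\nu(e+2qx)^2$, and $Q_p\ge Q_0$ for $p\ge0$. On $[p_{\min},0]$ the form is affine in $p$, so it remains to check
\[
Q_{p_{\min}}=\tau_1e^2+2qr\,xe+q\tau_2x^2,\qquad \tau_1=3r^2-2r+\tfrac12,\quad \tau_2=-8r^2+\tfrac{17}2r-\tfrac32.
\]
On $[\frac12,\frac34]$, $\tau_1$ is increasing and $\tau_2$ is concave. Hence $\tau_1\ge\frac14$ and $\tau_2\ge\frac{11}{16}$ on $[\frac12,\frac58]$, while $\tau_1\ge\frac{27}{64}$ and $\tau_2\ge\frac38$ on $[\frac58,\frac34]$. In both cases $\tau_1\tau_2>\frac4{27}\ge qr^2$. So $Q_{p_{\min}}\ge0$, which completes the proof.
\end{proof}

\subsection{The Adams--Bashforth weight in a fixed dimension}

For $(\omega,\beta)=(1,1/3)$, let $\sigma_N$ be the supremum of the values that are safe in dimension $N$. Here $\gamma=0$, and we use a spectral gap in place of Lemma~\ref{lem:mult}.

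\begin{proposition}\label{prop:gap}
$\liminf_{N\to\infty}N\sigma_N\ge\frac12\ln2$.
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,\frac14)$ and set
\[
\sigma=\frac1{2(1+\varepsilon)(N+1)}\ln\frac{1-\varepsilon}{1/2+\varepsilon}.
\]
We show that $\sigma$ is safe in dimension $N$ when $N$ is large in terms of $\varepsilon$. We may assume that $M=0$ and $A$ is diagonal. Let $S=(I-2A)^{1/2}$, with diagonal entries in $[0,1]$ or purely imaginary, and let $Z_\pm=(2\mp S)^{-1}$. Then $\|Z_-\|\le\frac12$. To a pair $(\psi_n,\psi_{n+1})$ we associate
\[
Y=2\psi_n-\psi_{n+1},\qquad\alpha^\pm=\tfrac12(Y\pm S\psi_n).
\]
A tilde marks the same quantities for $(\psi_{n-1},\psi_n)$. Since $A_2=\frac12(4-S^2)$, equation \eqref{eq:adj} gives
\begin{equation}\label{eq:modal}
\tilde\alpha^\pm=Z_\pm(\alpha^\pm-g),\qquad g=F_nY,\qquad Y=\alpha^++\alpha^-.
\end{equation}
The moduli of the $N$ diagonal entries of $Z_+$ miss some interval $(\rho_2,\rho_1)\subset[\frac12+\varepsilon,1-\varepsilon]$ with $\ln(\rho_1/\rho_2)\ge2(1+\varepsilon)\sigma$. The subscripts $1$ and $2$ denote restriction to the coordinates where this modulus is $\ge\rho_1$ and $\le\rho_2$. Define
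\[
\K=\{\|\alpha_2^+\|<\|\alpha_1^+\|,\ \|\alpha^-\|<\varepsilon\|\alpha_1^+\|\}.
\]
On $\K$ we have $\|Y\|\le(\sqrt2+\varepsilon)\|\alpha_1^+\|$.

For (a), normalize $\|\alpha_1^+\|=1$. Then $\|g_1\|+\|g_2\|\le(2+\sqrt2\varepsilon)\sigma$ and $\|g\|\le2\sigma$. For small $\sigma$, \eqref{eq:modal} gives
\[
\frac{\|\tilde\alpha_2^+\|}{\|\tilde\alpha_1^+\|}\le\frac{\rho_2(1+\|g_2\|)}{\rho_1(1-\|g_1\|)}<1,\qquad
\frac{\|\tilde\alpha^-\|}{\|\tilde\alpha_1^+\|}\le\frac{\varepsilon+2\sigma}{(1+2\varepsilon)(1-2\sigma)}<\varepsilon.
\]

In (b), $\tilde\alpha^\pm=z\alpha^\pm$ with $z>1$, and $Y\ne0$. Hence \eqref{eq:modal} gives $\|\alpha^-\|\le\sigma\|Y\|$ and $\|\alpha_2^+\|\le\sigma\|Y\|/\varepsilon$. It follows that $\|\alpha_1^+\|\ge(1-2\sigma/\varepsilon)\|Y\|$, so the pair lies in $\K$ for small $\sigma$.

For (c), condition \eqref{eq:bc} reads $Y+\psi_0=2F_0(Y-\psi_0)$. For $\sigma\le1/10$, it implies $\|Y+\psi_0\|\le5\sigma\|Y\|$. Write
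\[
2\alpha^\pm=(I\mp S)Y\pm S(Y+\psi_0).
\]
On the coordinates with subscript $1$, the entries of $S$ lie in $[0,1]$. Therefore $\|\alpha_1^+\|\le\|\alpha^-\|+\|Y+\psi_0\|$. On $\K$ the right side is less than $(\varepsilon+10\sigma)\|\alpha_1^+\|$, a contradiction for small $\sigma$.

Proposition~\ref{prop:criterion} now shows that $\sigma_N\ge\sigma$ for large $N$. Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Counterexamples and step-size thresholds}\label{sec:examples}

In this section $M=mI$ with $m\ge0$. We construct a decaying solution of \eqref{eq:adj}--\eqref{eq:bc}, and then an objective function that produces the required matrices $F_n$. Put
\[
a_2=\tfrac32+m,\qquad a_1=2+(1+\beta)m,\qquad a_0=\tfrac12+\beta m.
\]
Then $a_1=a_2+a_0>2a_0$. Define
\[
p_\lambda(z)=(a_2+\lambda)z^2-a_1z+a_0,\qquad c(z)=(1+\omega)z-\omega,
\]
\[
\Omega_\lambda=\{z\in\mathbb C\setminus\{0\}:|p_\lambda(z)|<\sigma|c(z)|\}.
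\]
Let $z_c=2a_0/a_1\in(0,1)$. A number $\zeta\in[z_c,1]$ is a root of $p_\lambda$ for $\lambda=\lambda(\zeta):=-a_2+a_1/\zeta-a_0/\zeta^2$. This function decreases strictly from $\lambda_c=\lambda(z_c)>0$ to $\lambda(1)=0$. The root $z_c$ of $p_{\lambda_c}$ is double.

\subsection{A decaying adjoint solution}

\begin{definition}
A \emph{rung} consists of $\lambda\ge0$ and real numbers $0<z^-<z^+$ that are joined by a path in $\Omega_\lambda$. It is \emph{straight} if $[z^-,z^+]\subset\Omega_\lambda$. A \emph{ladder} is a list of rungs $(\lambda_i,z_i^-,z_i^+)$, $1\le i\le J$, such that
\[
z_1^-<z_c,\qquad z_{i+1}^-<z_i^+\ \text{ and }\ \lambda_i>0\quad(i<J),\qquad z_J^+>1,\qquad\lambda_J=0.
\]
We require the last rung to be straight, and at most one other rung not to be straight.
\end{definition}

\begin{lemma}\label{lem:ladder}
Suppose that a ladder with $J$ rungs exists, and let $N\ge J+2$. Then there are a diagonal $A\succeq0$, symmetric matrices $F_n$ with $\|F_n\|<\sigma$, and a solution $\{\psi_n\}_{n\ge0}$ of \eqref{eq:adj}--\eqref{eq:bc} with the following properties. The number $\lambda_c$ is an eigenvalue of $A$, the kernel of $A$ is spanned by a unit vector $\phi$, and for all large $n$,
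\[
\psi_n=z^{-n}\phi,\qquad F_n=F_*:=-\mu\phi\phi^T,\qquad\text{where } z>1,\ 0<\mu<\sigma.
\]
\end{lemma}
\begin{proof}
Choose mutually orthogonal coordinate subspaces $X_0,\dots,X_J$. Let $X_i$ be a plane, identified with $\mathbb C$, if rung $i$ is not straight, and a line otherwise. Let $A=\lambda_i$ on $X_i$ for $i\ge1$, and $A=\lambda_c$ on $X_0$ and on the unused coordinates. For a sequence $\{\psi_n\}$ put
\[
R_n=A_2\psi_{n-1}-A_1\psi_n+A_0\psi_{n+1},\qquad Y_n=(1+\omega)\psi_n-\omega\psi_{n+1}.
\]
Call $n\ge1$ \emph{strict} if $\|R_n\|<\sigma\|Y_n\|$, and \emph{good} if it is strict or $R_n=0$. At a good index, a multiple of a Householder reflection or of $I$ gives a symmetric $F_n$ with $\|F_n\|<\sigma$ and $F_nY_n=-R_n$. This is \eqref{eq:adj}. A tail $\psi_n=z^{-n}\xi$, with $0\ne\xi\in X_i$ and $z\in\Omega_{\lambda_i}$, consists of strict indices, since there $R_n=p_{\lambda_i}(z)\psi_{n+1}$ and $Y_n=c(z)\psi_{n+1}$. We call $z$ its ratio.

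We start in $X_0$ with
\[
\psi_n=(n+n_0)z_c^{-n},\qquad n_0=\frac{a_1}{a_1-2a_0}.
\]
Then $R_n=0$ for all $n\ge1$, and $a_2\psi_0=a_0\psi_1$, which is \eqref{eq:bc} with $F_0=0$. Moreover, $z_c^nY_n$ is a nonzero affine function of $n$, so all large indices are strict. We now change the tail finitely many times. Each change keeps $\psi_0$ and $\psi_1$ and leaves all indices good.

\emph{Changing the subspace.} Suppose that the tail lies in $X_i$, its indices are strict, and $\psi_n=o(z^{-n})$ for $z=z_{i+1}^-$. Choose $T\ge2$ in the tail, and add $z^{-n}\xi$ for $n>T$, with $0\ne\xi\in X_{i+1}$. If $\xi$ is small, the indices $T$ and $T+1$ stay strict. The later ones are strict by orthogonality. Next, delete the $X_i$ component for $n>T'$. If $T'$ is large, the indices $T'$ and $T'+1$ stay strict, because this component is $o(z^{-n})$. The new tail lies in $X_{i+1}$ and has ratio $z_{i+1}^-$.

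\emph{Changing the ratio.} Suppose that the tail lies in $X_i$ and has ratio $z\in\Omega_{\lambda_i}$. For a large $T$, replace $\psi_n$ by $\tilde z^{\,T-n}\psi_T$ for $n>T$, where $\tilde z\in\Omega_{\lambda_i}$. Only the index $T$ needs to be checked. There
\[
R_T=\big((a_2+\lambda_i)z-a_1+a_0/\tilde z\big)\psi_T,\qquad Y_T=(1+\omega-\omega/\tilde z)\psi_T.
\]
This index is strict for $\tilde z=z$. It remains strict for $\tilde z$ near $z$, uniformly for $z$ on a compact path in $\Omega_{\lambda_i}$. Finitely many such changes take the ratio from $z_i^-$ to $z_i^+$. On a straight rung all ratios are real.

The inequalities $z_1^-<z_c$ and $z_{i+1}^-<z_i^+$ allow us to alternate the two operations. We end with a tail in $X_J=\ker A$ of ratio $z=z_J^+>1$. After scaling the whole sequence, it is $z^{-n}\phi$ with $\|\phi\|=1$. On this tail \eqref{eq:adj} holds with $F_n=F_*$ and $\mu=p_0(z)/c(z)$. Since $p_0(z)=(z-1)(a_2z-a_0)>0$ and $z\in\Omega_0$, we have $0<\mu<\sigma$.
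\end{proof}

\subsection{A saddle with an open basin}

\begin{proposition}\label{prop:example}
Suppose that a ladder with $J$ rungs exists. Let $N\ge J+2$ and let $\mathcal B\subset\R^N$ be bounded. Then there is a problem satisfying Assumption 1, with diagonal $A$, $F\in C^\infty$ and $\|\nabla^2F\|\le\sigma$, such that:
\begin{itemize}
\item[\rm(i)] $E$ is coercive and has exactly three critical points, two minimizers and one strict saddle, all nondegenerate;
\item[\rm(ii)] for every $u^0\in\mathcal B$, the algorithm with $M=mI$ converges to the saddle.
\end{itemize}
\end{proposition}
\begin{proof}
Take the objects of Lemma~\ref{lem:ladder}, with the formulas for the tail valid for $n\ge T$, and let $b_0=0$. Let $\vartheta$ be a smooth even function with $\vartheta(0)=0$. We require $\vartheta''$ to be nondecreasing on $[0,\infty)$, equal to $-1$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. Put $F^\circ(u)=\mu\vartheta(\langle u,\phi\rangle)$. Then $H+F^\circ$ satisfies (i), and its saddle is the origin.

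Let $e_0$ be a unit eigenvector of $A$ for $\lambda_c$. Since $\nabla F^\circ=0$ on $\R e_0$, the sequence
\[
\bar u^n=(1+(1-z_c)n)z_c^n\,e_0
\]
is a run of the algorithm, with $\bar u^{-1}=\bar u^0$. For $n\ge0$ we have $0<\|\bar u^{n+1}\|\le z_c(2-z_c)\|\bar u^n\|$. So these points are distinct, are not critical, and tend to $0$.

We now prescribe the Hessian at $\bar u^0,\dots,\bar u^T$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set $\chi(v)=\chi_0(\varepsilon\ln(\|v\|/\varepsilon))$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $\|v\|\ge\varepsilon$. It satisfies $\|v\|\|\nabla\chi\|+\|v\|^2\|\nabla^2\chi\|=O(\varepsilon)$. Define
\[
F(u)=F^\circ(u)+\frac12\sum_{n=0}^T\chi(u-\bar u^n)\,\|u-\bar u^n\|^2_{F_n-F_*}.
\]
For small $\varepsilon$, the supports are disjoint and contain neither the origin nor any later $\bar u^n$. On the $n$th support,
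\[
\nabla^2F=(1-\chi)F_*+\chi F_n+O(\varepsilon),\qquad\nabla F=\nabla F^\circ+O(\varepsilon).
\]
Hence, for small $\varepsilon$, we have $\|\nabla^2F\|\le\sigma$ and no new critical point appears. The gradients at the points $\bar u^n$ are unchanged, so $\{\bar u^n\}$ is still a run. Near each $\bar u^n$, the function $F$ is exactly quadratic with Hessian $F_n$.

Near the origin the map $\mathcal G$ is linear. On a coordinate where $A=\lambda>0$, its eigenvalues are the roots of $p_\lambda$. They lie in the open unit disc, since $p_\lambda(\pm1)>0$ and $0<a_0<a_2+\lambda$. On the coordinate $\phi$, they are the roots of $p_0-\mu c$. This polynomial is positive at $0$ and negative at $1$, so its roots are $z$ and a number in $(0,1)$. By Lemma~\ref{lem:unstable}, the stable subspace is the kernel of $\Lambda=\Lambda_{\phi,\phi/z}$. Thus there is an open neighborhood $\mathcal O$ of $0$ such that every orbit starting in $\mathcal O\cap\ker\Lambda$ converges to $0$.

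Choose $n\ge T$ with $\bar U^{n+1}\in\mathcal O$. For $u^0$ in a small ball around $\bar u^0$, the state $U^{n+1}$ lies in $\mathcal O$ and is an affine function of $u^0$. The affine function $\Lambda(U^{n+1})$ vanishes at $\bar u^0$, because $e_0\perp\phi$. Its derivative is $z^n\Lambda_{\psi_n,\psi_{n+1}}D_n$, which vanishes by Lemma~\ref{lem:pair}. So it vanishes on the whole ball, and all these runs converge to the saddle.

Finally, replace $H$ and $F$ by $\rho^2H(\bar u^0+u/\rho)$ and $\rho^2F(\bar u^0+u/\rho)$, and drop the constant term of $H$. This preserves $A$ and the Hessian bound, and maps runs to runs. For large $\rho$, the image of the ball contains $\mathcal B$.
\end{proof}

\begin{remark}
These problems satisfy the assumptions that \cite{SS} makes on the objective. The auxiliary functions used there have the form $E(x)+\|x-y\|_Q^2$ with $Q\succ0$. Their critical points are nondegenerate, so they are KL functions with exponent $1/2$. Moreover, $A$ is diagonal, so one Jacobi or symmetric Gauss--Seidel sweep solves the linear system exactly. This is the case $M=0$, in which $y^n$ drops out of \eqref{eq:scheme}. The examples with $m=0$ therefore apply to these preconditioners with any rule for choosing $\beta$, including adaptive restart.
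\end{remark}

\subsection{Step-size thresholds}

\begin{theorem}\label{thm:main}
Let $\omega>0$ and $\beta\in[0,1]$, and let $\bar\sigma$ be given by \eqref{eq:bar}.
\begin{itemize}
\item[\rm(i)] If $\omega\le1$ or $\beta>\omega/(\omega+2)$, then no $\sigma>0$ is safe.
\item[\rm(ii)] If $\omega>1$ and $\beta\le\omega/(\omega+2)$, then every $\sigma\in(0,\bar\sigma(\omega)/3]$ is safe, and no $\sigma>\bar\sigma(\omega)$ is safe.
\item[\rm(iii)] If $\beta=1/3$ and $1<\omega\le3$, then $\sigma>0$ is safe if and only if $\sigma\le\bar\sigma(\omega)$.
\item[\rm(iv)] The largest value that is safe for some pair $(\omega,\beta)$ is $3-2\sqrt2$.
\end{itemize}
Each failure occurs on a problem with the properties in Proposition~\ref{prop:example}.
\end{theorem}
\begin{proof}
With $r=\omega/(1+\omega)$, we first show that a ladder exists whenever $\sigma>0$ and
\begin{equation}\label{eq:fail}
\omega\sigma>ra_1-2a_0=\frac{\omega-1+(\omega-\beta(\omega+2))m}{1+\omega}.
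\end{equation}
Let $\zeta\in[z_c,1]$ and $\lambda=\lambda(\zeta)$. If $\zeta\ne r$, then $p_\lambda(\zeta)=0\ne c(\zeta)$, so a short interval around $\zeta$ is a straight rung. If $\zeta=r$, then both polynomials vanish at $r$, and $rp_\lambda'(r)=ra_1-2a_0\ge0$. By \eqref{eq:fail},
\[
\lim_{z\to r}\frac{|p_\lambda(z)|}{|c(z)|}=\frac{ra_1-2a_0}{\omega}<\sigma.
\]
Thus $\Omega_\lambda$ contains a punctured disc around $r$, and a small semicircle gives a rung with $z^-<r<z^+$. For $\zeta<1$, choose the rung with $z^+<1$. The open intervals $(z^-,z^+)$ cover $[z_c,1]$. A minimal finite subcover, ordered from left to right, is a ladder.

Condition \eqref{eq:fail} holds with $m=0$ whenever $\sigma>\max\{0,\bar\sigma(\omega)\}$. If $\beta>\omega/(\omega+2)$, it holds for every $\sigma>0$ once $m$ is large. Proposition~\ref{prop:example} now gives all the negative assertions in (i)--(iii). The positive ones are Theorems~\ref{thm:general} and~\ref{thm:exact}. Finally, $\bar\sigma'(\omega)$ has the sign of $1+2\omega-\omega^2$. So $\bar\sigma$ attains its maximum $3-2\sqrt2$ at $\omega=1+\sqrt2<3$, and (iv) follows.
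\end{proof}

Counting the rungs gives the dependence on the dimension for \textbf{BapDCA$_e$}.

\begin{theorem}\label{thm:dim}
For $\omega=1$ and $\beta=1/3$, we have $\displaystyle\lim_{N\to\infty}N\sigma_N=\tfrac12\ln2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:gap}, only the upper bound remains. Take $m=0$, so that $z_c=r=\frac12$. For $\zeta\in[\frac12,1]$ and $\lambda=\lambda(\zeta)$, the other root $\zeta'\in[\frac13,\frac12]$ of $p_\lambda$ satisfies $1/\zeta+1/\zeta'=4$. Since $p_\lambda(z)=\frac12(1-z/\zeta)(1-z/\zeta')$,
\[
\frac{c(z)}{p_\lambda(z)}=\frac\zeta{z-\zeta}+\frac{\zeta'}{z-\zeta'}.
\]
Fix $\varepsilon\in(0,\frac14)$ and let $\sigma$ be small in terms of $\varepsilon$. We obtain three kinds of rungs.
\begin{itemize}
\item For $\zeta=\frac12$, a semicircle in $\Omega_\lambda$ joins $\frac12(1-\sigma)$ to $\frac12(1+\sigma)$.
\item For $\zeta>\frac12$, the interval $[\zeta,\zeta(1+\sigma)]$ lies in $\Omega_\lambda$, because both fractions are positive for $z>\zeta$. Here $\ln(z^+/z^-)>(1-\varepsilon)\sigma$.
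\item For $\zeta\ge\frac12+\varepsilon$, this interval extends down to $\zeta(1-(1-\varepsilon)\sigma)$, because the second fraction is at most $1/\varepsilon$ there. Here $\ln(z^+/z^-)>2(1-\varepsilon)\sigma$.
\end{itemize}
Start at $\zeta=1$ and place rungs downwards with small overlaps. Use the third kind as long as possible, then the second kind, and end with the first. This gives a ladder with
\[
J\le\frac{\ln2}{2(1-\varepsilon)\sigma}+\frac{\ln(1+2\varepsilon)}{(1-\varepsilon)\sigma}+O(1).
\]
Let $\kappa>\frac12\ln2$ and $\sigma=\kappa/N$. For small $\varepsilon$ and all large $N$, we have $J+2\le N$. Proposition~\ref{prop:example} then gives $\sigma_N\le\kappa/N$.
\end{proof}

\subsection{A nonquadratic convex part}

The last example shows why the positive results require a restriction on $H$.

\begin{proposition}\label{prop:oned}
For all $\omega>0$, $\beta\in[0,1]$, $m\ge0$ and $\sigma>0$, there is a convex semi-algebraic $H\in C^2(\R)$ with the following property. The function $E(u)=H(u)-\frac\sigma2u^2$ is coercive, and \eqref{eq:scheme}--\eqref{eq:start}, with $\delta t=1$, $M=m$ and $F(u)=-\frac\sigma2u^2$, converges to a nondegenerate local maximizer of $E$ from an open interval of initial points.
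\end{proposition}
\begin{proof}
The polynomial $p_0-\sigma c$ is positive at $0$ and negative at $1$, so it has a root $\zeta\in(0,1)$. Define $\lambda>\sigma$ by $(a_2+\lambda)\zeta=a_2+\sigma$. Let $H'(u)=\lambda u\chi(|u|)$, where $\chi$ is a nondecreasing, piecewise polynomial $C^1$ function that equals $0$ on $[0,\sqrt\zeta]$ and $1$ on $[1,\infty)$. Then $H$ is convex, $E$ is coercive, and $E''(0)=-\sigma$.

Let $\zeta^{-1}<u^0<\zeta^{-3/2}$. We claim that $u^n=\zeta^nu^0$. Each step has a unique solution. The first step is $a_2u^1+H'(u^1)=(a_2+\sigma)u^0$, and $u^1=\zeta u^0>1$ solves it. For $n\ge2$ we have $H'(\zeta^nu^0)=0$, so each later step reduces to $p_0(\zeta)=\sigma c(\zeta)$.
\end{proof}

\begin{remark}
When $\omega\sigma<1/2$, all these failures are caused by the choice $u^{-1}=u^0$. For convex $H\in C^2$, the map $(u^n,u^{n-1})\mapsto(u^{n+1},u^n)$ then has an invertible derivative, since $A_0-\omega\nabla^2F\succ0$. At a strict saddle it has an eigenvalue $z>1$, as in Lemma~\ref{lem:unstable}. For a $C^1$ map with everywhere invertible derivative, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite{LPP}. Hence almost every pair $(u^0,u^{-1})$ avoids strict saddles, as in \cite{OW}.
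\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a quadratic convex part and constant weights, we have identified the weights for which the convergence theorem of \cite{SS} can be strengthened to almost sure saddle avoidance, under a step-size condition independent of the dimension and the preconditioner. The Adams--Bashforth weight is not among them. With $\beta=1/3$, any larger gradient weight is, and $\omega=1+\sqrt2$ allows the largest step. The counterexamples are built for the given parameters. We do not claim that they persist under perturbations of the objective, or that they occur in the two models tested in \cite{SS}. The factor $3$ in Theorem~\ref{thm:main}(ii) remains when $\beta\ne1/3$ or $\omega>3$, and the corresponding thresholds for weights that vary with $n$ are open.

\end{document}
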